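# A DIAGONAL-AUGMENTED SECANT METHOD WITH GLOBAL DOUBLY EXPONENTIAL CONVERGENCE OF NEAR-OPTIMAL ORDER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study strongly convex minimization in dimension $p$ when each oracle call returns the gradient and the diagonal of the Hessian. In this setting, the DA-BFGS method of Mokhtari and Ingber is known to converge linearly, and superlinearly provided that its matrix comes close enough to the correct one. We propose a parameter-free method that uses the same information and $\mathcal O(p^2)$ amortized arithmetic per call. From any starting point it converges doubly exponentially after $\tilde{\mathcal O}(p+\kappa)$ calls, where $\kappa$ is the condition number. Its order is the positive root of $t^{n+1}=t^n+1$ with $n=p-\sqrt{2p}+\mathcal O(1)$. For $p\ge15$ this exceeds the worst-case order of every deterministic first-order method. We also prove that no deterministic method with access to the diagonal can lower $n$ by more than a further $\mathcal O(p^{1/3})$.

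*Index Terms*— Quasi-Newton methods, Hessian diagonal, order of convergence, oracle lower bounds

## 1. INTRODUCTION

Training a regularized linear model, or one block of a factorization machine, requires the solution of

$$x^*:=\operatorname*{argmin}_{x\in\mathbb R^p}f(x),\tag{1}$$

where $f$ is a smooth and strongly convex average of $N$ losses. In these problems the gradient and the Hessian diagonal both cost $\mathcal O(Np)$ operations, whereas a Newton step costs $\mathcal O(Np^2+p^3)$.

Quasi-Newton methods avoid this expense by estimating curvature from gradients. Global non-asymptotic rates of the form $\exp(-\Omega(k\log k))$ are known for BFGS [1, 2] and for proximal extragradient variants [3, 4]. Greedy updates, which use the diagonal to select Hessian-vector products, have the local rate $\exp(-\Omega(k^2))$ [5].

Faster rates are described by their order. We say that a method has order $\lambda>1$ if its error is eventually at most $\exp(-c\lambda^k)$ for some $c>0$. Let $\tau_j>1$ solve

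$$\tau_j^{\,j+1}=\tau_j^{\,j}+1.\tag{2}$$

These numbers decrease with $j$, and $\ln\tau_j\sim(\ln j)/j$. The classical multipoint secant method has local order $\tau_p$ if its steps remain uniformly independent [6]. Polak gave a globally convergent secant method [7], and an adjoint Broyden method attains $\tau_p$ locally without an independence hypothesis [8]. The best global non-asymptotic guarantee of which we are aware is due to Kumada, Marumo and Takeda [9], who reach order $\tau_{p-1}$ after $\tilde{\mathcal O}(p+\kappa)$ iterations. For this they need exact extreme generalized eigenpairs of the true Hessian at every iteration. With approximate eigenpairs their rate is $\exp(-\Omega(k^2/p))$.

Structured methods build known parts of the Hessian into the model [10]. Mokhtari and Ingber [11] used the diagonal in this way to obtain DA-BFGS, which costs $\mathcal O(Np+p^2)$ per iteration and converges globally at a linear rate. Their superlinear theorem has no explicit rate, and it assumes that the learned matrix is at some point close to its ideal value. It leaves open whether the diagonal permits faster convergence than gradients alone.

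In this paper we answer that question. After reviewing DA-BFGS (Section 2), we introduce the Diagonal-Augmented Secant (DA-Secant) method (Section 3). Under the assumptions of [11], it converges globally with order $\tau_n$ for some $n<p-\sqrt{2p}+5/2$. This improves on the order in [9] for all $p\ge6$, with the same starting moment up to logarithms and with no Hessian information beyond the diagonal. We show that the gain $\sqrt{2p}$ is asymptotically the largest possible, and we also remove the closeness hypothesis for DA-BFGS itself (Section 4). We then specialize the results to two learning problems (Section 5) and conclude (Section 6). All proofs are in the Appendix.

## 2. DA-BFGS METHOD

Let $D(x)$ be the diagonal part of $\nabla^2f(x)$, and write $g_k=\nabla f(x_k)$ and $D_k=D(x_k)$. DA-BFGS forms a candidate inverse Hessian $\tilde G_k=D_k^{-1}+A_k$, with $A_0=0$, and tests whether

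$$g_k^T\tilde G_kg_k\ge\delta\|\tilde G_kg_k\|^2,\qquad\|\tilde G_kg_k\|\ge\delta'\|g_k\|.\tag{3}$$

If both tests hold, it takes $G_k=\tilde G_k$. Otherwise it resets to $G_k=D_k^{-1}$. It then backtracks from the unit step along $d_k=-G_kg_k$, with Armijo constant $c_1$. With $s=x_{k+1}-x_k$ and $y=g_{k+1}-g_k$, the update of $A_k$ in [11] is equivalent to

$$\tilde G_{k+1}=\Big(I-\frac{sy^T}{s^Ty}\Big)\big(G_k+D_{k+1}^{-1}-D_k^{-1}\big)\Big(I-\frac{ys^T}{s^Ty}\Big)+\frac{ss^T}{s^Ty}.\tag{4}$$

Here the diagonal shifts the model, but the model is not required to agree with it. In the next section we treat the diagonal entries as equations that replace the oldest secant equations.

## 3. MAIN RESULT

A secant model is only as accurate as its oldest data, so the aim is to determine the Hessian from few pairs. If a symmetric matrix is known on $p-w$ independent directions, then $w(w+1)/2$ unknowns remain. The diagonal supplies $p$ equations for them.

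Accordingly, let $p\ge4$ and let $w$ be the largest integer with $q:=w(w+1)/2\le p$. Set

$$m=p-w,\qquad n=m+1,\qquad\rho=\tau_n,\qquad T=\lfloor\log_\rho2\rfloor.\tag{5}$$

Then $w>\sqrt{2p}-3/2$, $\;2\le p/2\le m\le p-2$, and $\rho^p\ge\rho^{n+1}>2$.

**The model.** Let $S,Y\in\mathbb R^{p\times m}$ hold $m$ variable and gradient variations. Let $S'$ be the first $w$ rows of $S$ and $S''$ the remaining square block. Define

$$W=\begin{bmatrix}I_w\\-(S'(S'')^{-1})^T\end{bmatrix},\qquad C=\tfrac12(S^TY+Y^TS),\qquad M=YC^{-1}Y^T.\tag{6}$$

The columns of $W$ form a basis of $\ker S^T$, and $M$ is a symmetrized version of the usual multisecant term [12]. Our Hessian model is $B=M+WZW^T$, where the symmetric $w\times w$ matrix $Z$ should solve

$$\mathcal L_SZ:=\operatorname{diag}_q(WZW^T)=\operatorname{diag}_q(D-M).\tag{7}$$

Here $D$ is the current Hessian diagonal and $\operatorname{diag}_q$ lists the first $q$ diagonal entries. Thus (7) is a square linear system of size $q$.

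**The directions.** Let $Q\in\mathbb R^{m\times w}$ begin with one row for each pair $a<b\le w$, having ones in positions $a,b$ and zeros elsewhere. Its remaining rows are zero. We start from

$$S_0=\begin{bmatrix}-Q^T\\I_m\end{bmatrix},\qquad\text{for which}\qquad W_0=\begin{bmatrix}I_w\\Q\end{bmatrix}.\tag{8}$$

The entries of $\mathcal L_{S_0}Z$ are $Z_{aa}$ and $Z_{aa}+Z_{bb}+2Z_{ab}$. Hence $Z$ is recovered by substitution, much as in sparse Hessian estimation [13], although we assume no sparsity.

Each query is displaced from the current estimate of $x^*$ along the oldest stored direction, by a distance much larger than the error of that estimate. The next variation therefore nearly reproduces the direction it replaces. This keeps (7) well conditioned, and it lets an outdated inverse of $\mathcal L_S$ solve (7) accurately in two corrections. For $0<\theta\le1/2$, the displacements $h_k$ are given by

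$$t_k=\theta^{\rho^k}\ \ (k\in\mathbb Z),\qquad h_k=\theta^{k+3}t_k\ \ (k\ge0).\tag{9}$$

Below, $[X]_w$ denotes the leading $w\times w$ block of $X$.

> **Algorithm 1** Secant stage from $z_0$, where $\|\nabla f(z_0)\|=\theta^6$
>
> Let $s_{-m},\dots,s_{-1}$ be the columns of $S_0$. Let $Y_0$ have columns $y_j=(\nabla f(z_0+h_0s_j)-\nabla f(z_0))/h_0$. Set $B_{-1}=0$. For $k=0,1,\dots$:
>
> 1. Query $x_k=z_k+h_ks_{k-m}$. Abort unless $\theta h_k\le\|g_k\|\le h_k/\theta$.
> 2. If $k\ge1$, set $s_{k-1}=(x_{k-1}-x_k)/h_{k-1}$ and $y_{k-1}=(g_{k-1}-g_k)/h_{k-1}$. Obtain $S_k,Y_k$ by writing these over $s_{k-1-m},y_{k-1-m}$.
> 3. Obtain $W_k,C_k,M_k$ from (6). If $T$ divides $k$, compute $\mathcal P=\mathcal L_{S_k}^{-1}$.
> 4. Set $Z=[B_{k-1}-M_k]_w$. Twice, replace $Z$ by $Z+\mathcal P(\operatorname{diag}_q(D_k-M_k)-\mathcal L_{S_k}Z)$.
> 5. With $B_k=M_k+W_kZW_k^T$, set $z_{k+1}=x_k-B_k^{-1}g_k$.
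>
> Abort also if a required inverse does not exist.

As in [7, 9], gradient steps serve as a safeguard. At all times, $\bar x$ denotes the queried point with the smallest gradient norm, $\bar g$ its gradient, and $\gamma=\|\bar g\|$. The method stops if $\gamma=0$.

> **Algorithm 2** DA-Secant
>
> Query the starting point. Set $\alpha=1/D(\bar x)_{11}$ and $\hat\gamma=2^{-6}$. Repeat the following round:
>
> 1. Query $g^+=\nabla f(\bar x-\alpha\bar g)$. The trial *succeeds* if $\|g^+\|^2\le\bar g^Tg^+$, with $\bar g$ taken before the query. Otherwise halve $\alpha$. Continue until at least $p$ trials have succeeded in this round and $\gamma\le\hat\gamma$.
> 2. Set $\theta=\gamma^{1/6}$ and run Algorithm 1 from $\bar x$. If it aborts, set $\hat\gamma=\theta^{12}$.

## 4. CONVERGENCE ANALYSIS

We work under the two assumptions of [11].

**Assumption 1** *The function $f$ is twice differentiable, and $\mu I\preceq\nabla^2f(x)\preceq LI$ for all $x$, where $\mu>0$.*

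**Assumption 2** *For all $x,\hat x$, we have $\|\nabla^2f(x)-\nabla^2f(\hat x)\|\le L'\|x-\hat x\|$.*

Put $H=\nabla^2f(x^*)$, $\kappa=L/\mu$ and $\Lambda=p+L+L'+1/\mu$. We write $a\lesssim b$ if $a\le\Lambda^cb$ for an absolute constant $c$. A quantity is *small* if it is at most $\Lambda^{-c}$ for a sufficiently large absolute constant $c$.

The first lemma shows that $m$ pairs and the diagonal determine the Hessian stably.

**Lemma 1** *Suppose that Assumption 1 holds and that $\|S-S_0\|$ and $\|Y-HS\|$ are small. Then the matrices in (6) exist, $\|W\|\lesssim1$ and $\|\mathcal L_S^{-1}\|\lesssim1$. On this region the map $S\mapsto\mathcal L_S$ has Lipschitz constant $\lesssim1$. If $Z^\sharp$ solves (7), then $B^\sharp=M+WZ^\sharp W^T$ satisfies*

$$\|B^\sharp-H\|\lesssim\|Y-HS\|+\|D-D(x^*)\|.\tag{10}$$

We use this estimate to show that a stage started near the solution runs forever.

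**Lemma 2** *Under Assumptions 1 and 2, there is an absolute constant $c_0\ge1$ such that Algorithm 1 never aborts if $\theta\le\Lambda^{-c_0}$.*

The threshold is only polynomially small, so the safeguard reaches it quickly. This gives our main theorem. We count exact real operations, with a scalar power counted as one operation.

**Theorem 1** *Let $p\ge4$ and let Assumptions 1 and 2 hold. Run DA-Secant from any point, and let $\gamma_\nu$ be the value of $\gamma$ after $\nu$ oracle calls beyond the initial one. Unless the method stops at $x^*$, the following statements hold.*

*(i) For all $\nu\ge0$, we have $\gamma_\nu\le2e^{-\nu/(12\kappa)}\gamma_0$.*

*(ii) There is $\nu_0=\mathcal O(\kappa\log(\Lambda+\gamma_0)+p\log\log\Lambda)$ such that, with $\rho=\tau_{p-w+1}$,*

$$\gamma_\nu\le2^{-\rho^{\,\nu-\nu_0}}\qquad\text{for all }\nu\ge\nu_0.\tag{11}$$

*(iii) The distances $e_\nu$ from the successive query points to $x^*$ tend to zero, with $e_{\nu+1}/e_\nu\to0$ and $\ln e_{\nu+1}/\ln e_\nu\to\rho$.*

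*(iv) The first $\nu$ calls require $\mathcal O(\nu p^2)$ arithmetic operations outside the oracle.*

Since $\|\bar x-x^*\|\le\gamma/\mu$ and $f(\bar x)-f(x^*)\le\gamma^2/(2\mu)$, the bounds carry over to distances and function values. The next theorem shows that little room is left for improvement.

**Theorem 2** *Fix $0<\mu<L$ and $L'>0$. Consider a deterministic method that chooses query points $x_0,x_1,\dots$ as arbitrary functions of the earlier oracle answers. In each case below, there is a function satisfying Assumptions 1 and 2 for which*

$$\|x_k-x^*\|\ge\exp(-K\tau_{n'}^{\,k})\qquad\text{for all }k\ge0,\tag{12}$$

*where $K$ depends only on $p,\mu,L,L'$.*

*(a) The oracle returns $f$, $\nabla f$ and $D$, the dimension $p$ exceeds an absolute constant, and $n'=p-\lceil\sqrt{2p}\rceil-35\lceil p^{1/3}\rceil$.*

*(b) The oracle returns only $f$ and $\nabla f$, $p\ge4$, and $n'=p-3$.*

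By Theorem 1 and part (a), the best attainable order lies between $\tau_n$ and $\tau_{n'}$, and both indices are $p-\sqrt{2p}+\mathcal O(p^{1/3})$. The proof of (a) applies unchanged to any $p$ fixed linear measurements of the Hessian, so no such choice saves asymptotically more than the diagonal. Part (b) is a simple case of the same construction, included for comparison. It shows that DA-Secant has a higher order than any deterministic first-order method once $w\ge5$, that is, for $p\ge15$.

Finally, we return to the original algorithm. The superlinear theorem of [11] assumes that, at an iterate near $x^*$, the matrix $A_k$ is close to $H^{-1}-D(x^*)^{-1}$. This hypothesis can be dropped.

**Proposition 1** *Let Assumptions 1 and 2 hold, and let $0<c_1<1/2$, $\;0<\delta<\mu^2/L$ and $0<\delta'<\mu/L^2$. From any starting point, DA-BFGS either reaches $x^*$, or resets finitely often, eventually takes unit steps and converges Q-superlinearly.*

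## 5. APPLICATIONS

We spell out the guarantees for the two problems considered in [11].

### 5.1. Logistic Regression

Consider the average logistic loss with regularizer $\frac\lambda2\|x\|^2$ and samples of norm at most $R$. Assumptions 1 and 2 hold with $\mu=\lambda$, $L=\lambda+R^2/4$ and $L'=R^3$. DA-Secant spends $\mathcal O(Np+p^2)$ amortized operations per call. By (11), it reaches gradient norm $\epsilon\le1/4$ within

$$\nu_0+\mathcal O\Big(\frac p{\log p}\log\log\frac1\epsilon\Big)$$

calls.

### 5.2. Factorization Machines

The prediction of a factorization machine is affine in each latent vector. With logistic loss and a quadratic regularizer, each subproblem of alternating minimization is therefore a logistic regression with offsets, and Theorem 1 applies to it. For the latent dimension $64$ used in [11], we have $w=10$. The order is then $\tau_{55}$, compared with $\tau_{63}$ in [9]. We make no claim about the nonconvex outer iteration.

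## 6. CONCLUSIONS

We showed that one gradient and one Hessian diagonal per step suffice for global doubly exponential convergence, at the amortized cost of a quasi-Newton update. In the order of convergence, the diagonal is worth $(1+o(1))\sqrt{2p}$ secant pairs and no more. The relative saving in calls therefore shrinks as $p$ grows, and Theorem 2 shows that this is unavoidable for deterministic methods. Our results concern exact arithmetic. Finite-precision behavior and lower bounds for randomized methods are not addressed.

## APPENDIX

### A. Proof of Lemma 1

We have $\|S_0\|\lesssim1$ and $\|S''-I\|\le1/2$. Hence $W$ and $\mathcal L_S$ are bounded and Lipschitz in $S$, with constants $\lesssim1$. The substitution after (8) gives $\|\mathcal L_{S_0}^{-1}\|\lesssim1$, and a Neumann series extends this bound to $\mathcal L_S$.

Put $\epsilon=\|Y-HS\|$. Since $S^THS\succeq(\mu/4)I$ and $\|C-S^THS\|\lesssim\epsilon$, the matrix $C$ is invertible and

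$$\|M-M^\circ\|\lesssim\epsilon,\qquad M^\circ:=HS(S^THS)^{-1}S^TH.$$

The symmetric matrix $H-M^\circ$ annihilates the columns of $S$, so it equals $WZ^\circ W^T$ for a symmetric $Z^\circ$. Then

$$\mathcal L_S(Z^\sharp-Z^\circ)=\operatorname{diag}_q(D-H+M^\circ-M),$$

$$B^\sharp-H=M-M^\circ+W(Z^\sharp-Z^\circ)W^T.$$

These two identities give (10). ∎

### B. Proof of Lemma 2

The sequence $t_k$ decreases, and (2) gives $t_{k+1}=t_kt_{k-n}$. Put $\eta_k=\theta t_{k-1-2n}$. Then

$$h_{k+1}/h_k=\theta t_{k-n}\le\eta_k,\qquad t_{k-n}t_{k-2n}=t_{k-m},\qquad\eta_{k+1}h_{k+1}=\theta^2t_{k-m}h_k.\tag{13}$$

Since $\rho^p\ge2$, we have $\sum_{k\ge0}t_k\le p\sum_{i\ge0}2^{-2^i}\le p$. Hence $\sum_{k\ge0}\eta_k\le3p\theta$.

We prove by induction that

$$(\mathrm I_k)\ \ \|z_k-x^*\|\le\eta_kh_k,\qquad(\mathrm{II}_k)\ \ \|B_k-H\|\le\theta^{5/2}t_{k-m}.$$

No implicit constant below depends on $k$ or $\theta$. Statement $(\mathrm I_0)$ holds because $\|z_0-x^*\|\le\theta^6/\mu$ and $\eta_0h_0\ge\theta^{11/2}$. Assume $(\mathrm I_j)$ for $j\le k$, and assume $(\mathrm{II}_{k-1})$ if $k\ge1$.

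*The directions.* For $0\le j<k$,

$$s_j-s_{j-m}=\frac{(z_j-x^*)-(z_{j+1}-x^*)-h_{j+1}s_{j+1-m}}{h_j}.$$

If all earlier directions have norm at most $2$, then (13) gives

$$\|S_{j+1}-S_j\|=\|s_j-s_{j-m}\|\le4\eta_j.\tag{14}$$

The columns of $S_0$ have norm $1$ or $\sqrt3$. By induction on $j$, it follows that $\|S_j-S_0\|\le12p\theta$ for $j\le k$, and that all these directions have norm in $[3/4,2]$. Therefore

$$h_j/2\le\|x_j-x^*\|\le3h_j\qquad(0\le j\le k).\tag{15}$$

In particular, the test in Step 1 is passed.

*The exact model.* Assumption 2 and (15) give $\|y_j-Hs_j\|\lesssim h_j\le\theta^3t_j$ for $0\le j<k$. For $j<0$ the corresponding bound is $\lesssim h_0=\theta^4\le\theta^3t_j$. Also $\|D_k-D(x^*)\|\lesssim h_k$. Lemma 1 applies to $S_k,Y_k,D_k$ and yields

$$\|B^\sharp-H\|\lesssim\theta^3t_{k-m}.\tag{16}$$

*The two corrections.* For $k=0$ the inverse $\mathcal P$ is exact, so $B_0=B^\sharp$. For $k\ge1$, the initial error in Step 4 is

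$$Z-Z^\sharp=[B_{k-1}-B^\sharp]_w,$$

whose norm is $\lesssim\theta^{5/2}t_{k-n}$. Let $l\ge k-T+1$ be the last index at which $\mathcal P$ was computed. Each correction multiplies the error by $I-\mathcal L_{S_l}^{-1}\mathcal L_{S_k}$. By Lemma 1, (14) and $\rho^T\le2$, this operator has norm

$$\lesssim\|S_k-S_l\|\lesssim\eta_l\le\theta t_{k-T-2n}\le\theta\,t_{k-2n}^{1/2}.$$

After two corrections the error is $\lesssim\theta^{9/2}t_{k-n}t_{k-2n}=\theta^{9/2}t_{k-m}$. Together with (16), this gives $\|B_k-H\|\lesssim\theta^3t_{k-m}$. For small $\theta$ we obtain $(\mathrm{II}_k)$ and $B_k\succeq(\mu/2)I$.

*The new estimate.* By Taylor's theorem and (15),

$$\|z_{k+1}-x^*\|\le\frac2\mu\|B_k(x_k-x^*)-g_k\|\lesssim(\|B_k-H\|+h_k)h_k\lesssim\theta^{5/2}t_{k-m}h_k.$$

For small $\theta$, the last identity in (13) gives $(\mathrm I_{k+1})$. All required inverses exist, so the stage never aborts. ∎

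### C. Proof of Theorem 1

In a gradient trial, $g^+=(I-\alpha\bar H)\bar g$ for an averaged Hessian $\bar H$. Thus

$$\bar g^Tg^+-\|g^+\|^2=\alpha\bar g^T\bar H(I-\alpha\bar H)\bar g,$$

and the trial succeeds whenever $\alpha\le1/L$. Initially $1/L\le\alpha\le1/\mu$. Hence $\alpha\ge1/(2L)$ throughout, and at most $\lceil\log_2\kappa\rceil\le\kappa$ trials fail. A success gives $\|g^+\|^2\le(1-\alpha\mu)\|\bar g\|^2$, so it multiplies $\gamma$ by at most $e^{-1/(4\kappa)}$.

If a stage has made $b\ge m+2$ calls, then its step $k=b-m-2$ has passed the test. Therefore

$$\gamma\le\theta^{k+2+\rho^k}.\tag{17}$$

*(i)* By (17), the first $b$ calls of a stage multiply $\gamma$ by at most $2^{-\max\{b-m-5,0\}}$. We have $m+5\le2p$, and each stage follows at least $p$ successful trials in its round. So, apart from failed trials, at least one third of the calls made up to any time can each be credited with a factor $e^{-1/(4\kappa)}$. This gives $\gamma_\nu\le e^{-(\nu-\kappa)/(12\kappa)}\gamma_0$, which implies (i).

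*(ii)* The parameter $\theta$ of each stage is at most the square of the preceding one. By Lemma 2, there are $J=\mathcal O(\log\log\Lambda)$ stages, and $\hat\gamma\ge\Lambda^{-12c_0}$ at all times. A successful trial is either among the first $p$ of its round or is made while $\gamma>\Lambda^{-12c_0}$. The total number of trials is thus

$$\nu_1\le Jp+\mathcal O(\kappa\log(\Lambda+\gamma_0)).$$

From the first stage onward, $\psi=\log_\rho\log_2(1/\gamma)$ is positive and nondecreasing. By (17), the first $b$ calls of a stage increase $\psi$ by at least

$$b-m-2-\log_\rho6\ge b-4p.$$

This bound is trivial when $b<m+2$. Summing over the stages gives $\psi\ge\nu-\nu_1-4pJ$. This is (11) with $\nu_0=\nu_1+4pJ$.

*(iii)* The last stage passes every test, so $\theta h_k/L\le\|x_k-x^*\|\le h_k/(\theta\mu)$ for all $k$. The claims follow from (9).

*(iv)* With $F_k=[Y_k\ \ W_k]$ we have $B_k=F_k\operatorname{Diag}(C_k^{-1},Z)F_k^T$. So $B_k$ is invertible exactly when $F_k$ and $Z$ are, and then

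$$B_k^{-1}=F_k^{-T}\operatorname{Diag}(C_k,Z^{-1})F_k^{-1}.$$

Also $[B_k]_w=[M_k]_w+Z$, so $B_k$ need not be formed.

Replacing one column of $S$ and $Y$ changes each of $(S'')^{-1},W,C,C^{-1},M,F^{-1}$ by a matrix of bounded rank. The Sherman–Morrison–Woodbury formula computes these changes, or detects singularity, in $\mathcal O(p^2)$ operations. Applying $\mathcal L_S$ costs $\mathcal O(qw^2)$, applying $\mathcal P$ costs $\mathcal O(q^2)$, and inverting $Z$ costs $\mathcal O(w^3)$. All three are $\mathcal O(p^2)$.

The matrix of $\mathcal L_S$ is formed in $\mathcal O(q^2)$ operations. Block elimination with Strassen multiplication inverts a $q\times q$ matrix in $\mathcal O(q^{\log_27})$ operations [14]. Applied to $\mathcal L_S^T\mathcal L_S$, it meets a zero pivot exactly when $\mathcal L_S$ is singular. This work is done once every $T=\Theta(p/\log p)$ steps, so its amortized cost is $\mathcal O(p^2)$. The $\mathcal O(p^3)$ initialization of a stage is charged to its first $m\ge p/2$ calls. ∎

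### D. Proof of Theorem 2

We use a resisting oracle in the sense of [15]. After each query, we move the minimizer by a perturbation that leaves all earlier answers unchanged. The difficulty is to ensure that the perturbations with zero Hessian diagonal can keep moving it. Notation in this section is independent of Algorithm 1.

For a subspace $W\subseteq\mathbb R^p$, let $\Pi_W$ be the orthogonal projector onto $W$. Let $\operatorname{Sym}(W)$ be the space of symmetric matrices with range in $W$, with the Frobenius norm. For subspaces $\mathcal E\subseteq\operatorname{Sym}(W)$ and $U\subseteq\mathbb R^p$, consider the map $E\mapsto E\Pi_U$ on $\mathcal E$. Write $\operatorname{rk}(\mathcal E,U)$ for its rank, and $\operatorname{rk}_\omega(\mathcal E,U)$ for the number of its singular values that are at least $\omega>0$. Both are at most $\dim W\cdot\dim U$. Both drop by at most $j$ when $\mathcal E$ is replaced by a subspace of codimension $j$.

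**Lemma 3** *For every $\omega>0$ there is $\omega'\in(0,1/2)$, depending only on $\omega$ and $p$, with the following property. Let $U\ne0$ and $W$ be subspaces, and let $\mathcal E$ have codimension at most $p$ in $\operatorname{Sym}(W)$. There is a unit vector $u\in U$ such that every $v$ within $\omega'$ of $u$ or $-u$ admits a subspace $U^+\subseteq W$ satisfying:*

1. *Each unit vector of $U^+$ equals $Ev$ for some $E\in\mathcal E$ with $\|E\|_F\le1/\omega'$.*
2. *$\operatorname{rk}_{\omega'}(\mathcal E,U^+)\ge\operatorname{rk}_\omega(\mathcal E,U)-\dim W$.*
3. *$\dim(U\cap W)\,(\dim W-\dim U^+)\le4p$.*

*Proof.* Fix a triple $(U,W,\mathcal E)$, and choose a unit vector $u\in U$ that maximizes $s=\dim\mathcal Eu$. Put $X=\mathcal Eu$ and $\mathcal N=\{E\in\mathcal E:Eu=0\}$. Choose $E_1,\dots,E_s\in\mathcal E$ such that the vectors $E_iu$ form a basis of $X$.

An argument going back to Flanders [16] gives $\mathcal NU\subseteq X$. Indeed, suppose that $E\in\mathcal N$, $u'\in U$ and $Eu'\notin X$. For small $\epsilon\ne0$, the vectors $E_i(u+\epsilon u')$ and $E(u+\epsilon u')/\epsilon=Eu'$ would be independent. This contradicts the maximality of $s$.

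If $E\in\mathcal N$ vanishes on $X$, then $E^2U=0$, and symmetry gives $EU=0$. Consequently,

$$\operatorname{rk}(\mathcal E,X)\ge\operatorname{rk}(\mathcal N,X)\ge\operatorname{rk}(\mathcal N,U)\ge\operatorname{rk}(\mathcal E,U)-\dim W.\tag{18}$$

Next, $\mathcal N$ has codimension at most $2p$ in $\operatorname{Sym}(W)$. It is orthogonal to all matrices $ab^T+ba^T$ with $a\in U\cap W$ and $b\in W\cap X^\perp$. If these two subspaces have dimensions $d_1,d_2$ and meet in dimension $d_3$, such matrices span a space of dimension $d_1d_2-\binom{d_3}2\ge d_1d_2/2$. Hence

$$\dim(U\cap W)\,(\dim W-s)\le4p.\tag{19}$$

It remains to obtain a uniform $\omega'$. The admissible triples form a closed subset of a finite union of products of Grassmannians, and hence a compact set. So it suffices to find an $\omega'$ that works for all triples $(\tilde U,\tilde W,\tilde{\mathcal E})$ near the fixed one.

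For such a triple, use the normalized projection of $u$ onto $\tilde U$ as the unit vector. Project each $E_i$ to $\tilde E_i\in\tilde{\mathcal E}$, and set $U^+=\operatorname{span}\{\tilde E_iv\}$. If the neighborhood and $\omega'$ are sufficiently small, the vectors $\tilde E_iv$ are close, up to sign, to the fixed basis of $X$. This gives property 1 and $\dim U^+=s$. By continuity of singular values, we can also ensure that

$$\operatorname{rk}_{\omega'}(\tilde{\mathcal E},U^+)\ge\operatorname{rk}(\mathcal E,X),\qquad\operatorname{rk}_\omega(\tilde{\mathcal E},\tilde U)\le\operatorname{rk}(\mathcal E,U),\qquad\dim(\tilde U\cap\tilde W)\le\dim(U\cap W).$$

Properties 2 and 3 now follow from (18) and (19). ∎

We prove part (a) in four steps. After scaling $f$, we may assume that $\mu<1<L$.

**Step 1: the schedule.** Put

$$b=\lceil p^{1/3}\rceil,\qquad P=b+2,\qquad w_0=\lceil\sqrt{2p}\rceil+16b,\qquad w_1=4b^2.$$

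Take $p$ large enough that $b\ge4$ and $w_0<w_1<p/2$. The *position* of step $k$ is $i=k\bmod P$. Let $m_k=p-w_0$ if $i<b$, and $m_k=p-w_1$ otherwise. Using Lemma 3, define $\omega_0=1/2$ and $\omega_{i+1}=\omega_i'$. Put $\omega_*=\min_{0\le i\le P}\omega_i$.

We construct functions $f_k$ with minimizers $z_k$, and we answer query $x_k$ using $f_k$. Start with $z_{-1}=x_0$ and $U_0=\mathbb R^p$. When $x_k$ is announced, define

$$V_k=\operatorname{span}\{x_j-z_{k-1}:\ j\ge0,\ k-m_k<j\le k\}.$$

Choose $W_k\subseteq V_k^\perp$ according to the position:

- If $i=0$, take any subspace of dimension $w_0$.
- If $0<i<b$, take $W_{k-1}\cap V_k^\perp$.
- If $i\ge b$, take $V_k^\perp$.

Let $\mathcal E_k$ consist of the matrices in $\operatorname{Sym}(W_k)$ with zero diagonal. Lemma 3, applied to $(U_k,W_k,\mathcal E_k)$ with $\omega=\omega_i$, gives a unit vector $u_k\in U_k$. In Step 2 we choose $f_k$ so that

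$$v_k=(z_k-z_{k-1})/r_k,\qquad r_k=\|z_k-z_{k-1}\|,$$

has $v_k$ within $\omega_*$ of $u_k$ or $-u_k$. The lemma with $v=v_k$ then supplies $U_{k+1}:=U^+$. Step 3 shows that these subspaces never vanish, so the construction continues forever.

**Step 2: the functions.** Let $z_0=x_0+u_0$ and $f_0(x)=\frac12\|x-z_0\|^2$. Set $r_j=100$ for $j<0$. We maintain

$$r_j\le r_{j-1}/100,\qquad\|x_j-z_j\|\ge r_j/2\qquad(j\ge0).\tag{20}$$

Fix a smooth function $\chi$ that is supported in the open unit ball and equals $1$ on the ball of radius $1/2$. Once $x_{k+1}$ is announced, property 1 gives $E\in\mathcal E_k$ with $Ev_k=u_{k+1}$ and $\|E\|_F\le1/\omega_*$. Put $R_k=r_{k-m_k}/10$, which lies in $[10r_k,10]$, and put $\beta_k=\varepsilon2^{-k}R_k$. Choose $\sigma\in\{-1,1\}$ with $\sigma u_{k+1}^T(x_{k+1}-z_k)\le0$. Define $f_{k+1}=f_k+\phi_k$, where

$$\phi_k(x)=-\frac{\sigma\beta_k}2\,\chi\Big(\frac{x-z_{k-1}}{R_k}\Big)(x-z_{k-1})^TE(x-z_{k-1}).$$

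The function $\phi_k$ and its first three derivatives are uniformly $\mathcal O(\varepsilon2^{-k})$, with constants depending only on $p$. For sufficiently small $\varepsilon=\varepsilon(p,\mu,L,L')$, all $f_k$ and their limit $f$ therefore satisfy Assumptions 1 and 2, and their Hessians are $I+\mathcal O(\varepsilon)$.

Since $\nabla f_{k+1}(z_k)=-\sigma\beta_kr_ku_{k+1}$, we have

$$z_{k+1}-z_k=\sigma\beta_kr_k(I+\mathcal O(\varepsilon))u_{k+1}.$$

For sufficiently small $\varepsilon$, this gives $\|v_{k+1}-\sigma u_{k+1}\|\le\omega_*$ and

$$\beta_kr_k/2\le r_{k+1}\le r_k/100.\tag{21}$$

The choice of $\sigma$ gives $\sigma u_{k+1}^T(z_{k+1}-x_{k+1})\ge r_{k+1}/2$. Thus (20) is maintained.

The perturbation changes no earlier answer. If $0\le j\le k-m_k$, then (20) gives $\|x_j-z_{k-1}\|\ge r_j/3>R_k$, so $\phi_k$ vanishes near $x_j$. If $k-m_k<j\le k$, then $E(x_j-z_{k-1})=0$. In that case $\phi_k$ and $\nabla\phi_k$ vanish at $x_j$, and $\nabla^2\phi_k(x_j)$ is a multiple of $E$, whose diagonal is zero.

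The method therefore makes the same queries on $f$. Since $x^*=\lim z_k$, (20) gives

$$\|x_k-x^*\|\ge r_k/3.\tag{22}$$

**Step 3: the subspaces do not vanish.** At every nonzero position we have $m_k\le m_{k-1}$, so

$$V_k\subseteq V_{k-1}+\operatorname{span}\{z_{k-1}-z_{k-2},\ x_k-z_{k-1}\}.\tag{23}$$

A subspace of $V_{k-1}^\perp$ then loses at most two dimensions on intersection with $V_k^\perp$.

We claim that, whenever $P$ divides $k$, the space $U_k\cap W_k$ has codimension at most $4b+1$ in $W_k$. This holds for $k=0$. Assume it for some such $k$. We have

$$\dim\mathcal E_k\ge(w_0^2-2p)/2\ge8bw_0.$$

Let $X$ be the orthogonal complement of $U_k\cap W_k$ in $W_k$. The condition $\Pi_XE\Pi_X=0$ imposes at most $(4b+1)(2b+1)\le bw_0$ equations on $E\in\mathcal E_k$. By symmetry, it implies $\|E\Pi_{U_k}\|_F\ge\|E\|_F/\sqrt2$. Hence $\operatorname{rk}_{\omega_0}(\mathcal E_k,U_k)\ge7bw_0$.

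During the first $b$ steps of the cycle, each use of property 2 lowers this count by at most $w_0$. By (23), each passage to the next space $\mathcal E_j$ lowers it by at most $2w_0$. Thus

$$\operatorname{rk}_{\omega_{i+1}}(\mathcal E_{k+i},U_{k+i+1})\ge4bw_0\qquad(0\le i<b),$$

and so $\dim U_{k+i+1}\ge4b$ for these $i$.

The last two steps restore the claim. By (23), $\dim(U_{k+b}\cap W_{k+b})\ge2b$. Property 3 then gives

$$\dim U_{k+b+1}\ge w_1-2p/b\ge2b^2.$$

By (23) again, $\dim(U_{k+b+1}\cap W_{k+b+1})\ge b^2$. Put $j=k+P$. Property 3 shows that $U_j$ has codimension at most $4p/b^2\le4b$ in $W_{j-1}=V_{j-1}^\perp$. Since $m_j>m_{j-1}$, we have

$$V_{j-1}\subseteq V_j+\operatorname{span}\{z_{j-1}-z_{j-2}\}.$$

So $W_j\cap W_{j-1}$ has codimension at most one in $W_j$, and the claim holds at $j$.

**Step 4: the rate.** Let $\ell_k=\ln(100/r_k)$. This sequence is nondecreasing and vanishes for $k<0$. By (21), there is a constant $K_0$ depending only on $\varepsilon$ such that

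$$\ell_{k+1}\le\ell_k+\ell_{k-m_k}+K_0(k+1).\tag{24}$$

Let $\lambda=\tau_{n'}$, and note that $n'=p-w_0-19b$. For large $p$ we have $w_1\ln\lambda\le1$. Therefore

$$b+2\lambda^{w_1}\le P+4w_1\ln\lambda<P(1+16b\ln\lambda)\le P\lambda^{16b}.$$

Since $2P\le3b$, a sum over one cycle satisfies

$$\Sigma:=\lambda^{2P}\sum_{j=0}^{P-1}\lambda^{-m_j}<P\lambda^{-n'}=P(\lambda-1)\le\lambda^P-1.\tag{25}$$

Let $P$ divide $k$, and suppose that $\ell_j\le K_1\lambda^j$ for all multiples $j$ of $P$ up to $k$. Monotonicity gives $\ell_j\le K_1\lambda^{j+P}$ for every $j\le k$. Since $m_j\ge P$, summing (24) over the next cycle gives

$$\ell_{k+P}\le K_1\lambda^k(1+\Sigma)+K_0P(k+P).$$

The inequality (25) is strict. For sufficiently large $K_1$, independent of $k$, the right side is therefore at most $K_1\lambda^{k+P}$. By induction, $\ell_k=\mathcal O(\lambda^k)$, and (22) proves part (a).

**Part (b).** Take $m_k=p-3$, $W_k=V_k^\perp$, $\mathcal E_k=\operatorname{Sym}(W_k)$ and $U_{k+1}=W_k$, with $U_0=\mathbb R^p$. Each $W_k$ has dimension at least three, so (23) provides a unit vector $u_k\in U_k\cap W_k$.

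If $v_k$ is within $1/2$ of $\pm u_k$, then $\|\Pi_{W_k}v_k\|\ge1/2$. A suitable multiple of a reflection of $W_k$ maps $v_k$ to any given unit vector of $W_k$, and it has Frobenius norm at most $2\sqrt p$. Step 2 therefore applies with $\omega_*=1/(2\sqrt p)$, and it preserves all function values and gradients at earlier queries.

By (24), the sequence $\tilde\ell_k=\ell_k+K_0(k+p-1)$ satisfies $\tilde\ell_{k+1}\le\tilde\ell_k+\tilde\ell_{k-(p-3)}$. Hence $\ell_k=\mathcal O(\tau_{p-3}^{\,k})$, and (22) completes the proof. ∎

### E. Proof of Proposition 1

We use the bounded deterioration technique of [17]. Theorem 1 of [11] states that, under Assumption 1, the gap $f(x_k)-f(x^*)$ contracts by a fixed factor at each iteration. Hence $\xi_k=\|x_k-x^*\|+\|x_{k+1}-x^*\|$ is summable.

Put $E_k=H^{1/2}G_kH^{1/2}-I$, and define $\tilde E_k$ from $\tilde G_k$ in the same way. Let $v_k$ be the unit vector along $H^{1/2}d_k$, and let $\Pi_k=I-v_kv_k^T$. By (4) and Assumption 2,

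$$\tilde E_{k+1}=\Pi_kE_k\Pi_k+\mathcal O(\xi_k(1+\|E_k\|)).\tag{26}$$

After a reset at time $k$, the spectrum of $E_k$ lies in $[1/\kappa-1,\kappa-1]$. This interval contains zero, so compression by a projector keeps the spectrum inside it. By (26) and summability, every later candidate $\tilde G_j$, up to and including the next reset, has spectrum in

$$[\mu/L^2-o(1),\ L/\mu^2+o(1)].$$

Here $o(1)\to0$ as $k\to\infty$, uniformly in $j$. For large $k$ such candidates pass both tests in (3). Hence there are finitely many resets.

From then on, (26) shows that $E_k$ is bounded and that

$$\|E_{k+1}\|_F^2\le\|E_k\|_F^2-\|E_kv_k\|^2+\mathcal O(\xi_k).$$

Thus $E_kv_k\to0$, which gives

$$G_{k+1}-G_k\to0,\qquad G_kHd_k=d_k+o(\|d_k\|).\tag{27}$$

By (3) and the boundedness of $G_k$, the norms $\|d_k\|$ and $\|g_k\|$ are comparable. Multiplying the second relation in (27) by $g_k^T$ gives $d_k^THd_k=-g_k^Td_k+o(\|d_k\|^2)$. Therefore

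$$f(x_k+d_k)-f(x_k)=\tfrac12g_k^Td_k+o(\|d_k\|^2).$$

Since $g_k^Td_k\le-\delta\|d_k\|^2$ and $c_1<1/2$, unit steps are eventually accepted. Then $g_{k+1}=g_k+Hd_k+o(\|g_k\|)$, and (27) gives $G_{k+1}g_{k+1}=o(\|g_k\|)$. The second test in (3) yields $\|g_{k+1}\|=o(\|g_k\|)$, which under Assumption 1 is Q-superlinear convergence. ∎
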